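\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\title{Horizon-Free Estimation after SPRT-z: Exact Gaussian Confidence Limits That Ignore the Looks Never Taken}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the two-sided sequential test SPRT-z stops for futility, its median unbiased estimate and confidence interval depend on how long the experiment was allowed to run. The classical stagewise method avoids this dependence, but it requires continuation regions that are intervals, and a two-sided futility boundary splits them in two. We ask whether exact inference can still ignore the looks that never took place. For a Brownian motion with unknown drift observed at fixed information times, it can, under any prespecified stopping rule. Matching quantiles among the surviving paths gives finite, nested confidence limits that are exact at every horizon and use only the design up to the current look. They are the only exact horizon-free limits that are admissible at every horizon. They reduce to the stagewise limits for interval continuation regions, and no fixed ordering of outcomes produces them once a futility region separates two continuation intervals before the final look.

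In the same model, we prove that the six-region ordering proposed for SPRT-z is monotone in the drift, which its authors left open. We also show that, after a futility stop, each additional planned look moves every nonzero six-region limit strictly toward zero. The new limits have asymptotically correct coverage for the deployed statistic with independent, stationary, finite-variance outcomes, a fixed number of looks, and local shift effects. They have one cost that we characterise: at sufficiently late looks, an interval can collapse to a point.
\end{abstract}

\section{Introduction}

An online experiment that stops for futility still needs an effect estimate and a confidence interval. For the Sequential Probability Ratio Test using $Z$-statistics (SPRT-z) of \citet{ho2026}, this is the usual case: 38 of their 46 production experiments ended that way. They obtain a median unbiased estimator (MUE) and an interval by ranking outcomes in a six-region ordering and simulating the test up to its maximum horizon. After a futility stop, the calculation therefore uses looks that never took place. Two teams with the same data, boundaries, and stopping day will report different intervals if they planned different deadlines. We ask whether this can be avoided.

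When every continuation region is an interval, it can. The stagewise ordering \citep{fairbanks1982,tsiatis1984} gives exact limits that do not involve later looks, which is a main reason for its popularity \citep[Ch.~8]{jennison2000}. Two-sided SPRT-z instead stops inside an inner wedge around zero and continues on either side. A surviving path can cross the wedge between looks, so the chance that it finishes above an earlier futility stop depends on the remaining schedule.

The standard alternatives, reviewed by \citet{robertson2024}, address different requirements. The sample-mean and likelihood-ratio orderings \citep{emerson1990,chang1989} allow a wedge, but use the whole design. Confidence sequences \citep{howard2021} need no horizon, but guarantee only a lower bound on coverage. Conditioning on how the experiment stopped \citep{strickland2003,fan2006} can remove the horizon, but discards the information in the stopping event. \citet{adusumilli2023} finds the most powerful test of a given effect once the error spent at each look is specified, which leaves the spending to be chosen.

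The closest precedent for our question is \citet{liu1999}. They require mean-unbiased estimators to adapt to every truncation of a design, and identify the Rao--Blackwellised first-look mean as the best such estimator. We impose a requirement of the same kind on confidence limits and median unbiased estimators. Our construction carries a threshold from each look to the next while preserving the probability above it. Adaptive designs use a related device conditionally on the observed interim value \citep{muller2001,gao2013}. We match probabilities across all surviving paths together. Monotonicity in the effect then follows from the principle behind the comparison of experiments in \citet{lehmann1988}.

The paper makes four contributions. The first three concern the Brownian model with fixed information times.
\begin{enumerate}
\item \textbf{Horizon-free limits}: an exact MUE and exact intervals for every prespecified stopping rule, computed without reference to later looks (Theorem~\ref{thm:exist}).
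\item \textbf{Uniqueness}: these are the only exact horizon-free limits that are admissible at every horizon (Theorem~\ref{thm:unique}). For continuation regions that are finite unions of intervals, they come from a fixed ordering exactly when the classical stagewise method applies (Theorem~\ref{thm:order}).
\item \textbf{The six-region ordering}: a proof of the monotonicity left open by \citet{ho2026}, and the direction of its dependence on the horizon (Theorem~\ref{thm:six}). Monotonicity can fail when the two directional targets differ.
\item \textbf{Extensions}: exact intervals for the standardised effect after a sequential $t$-test, and a fixed-look local limit for deployed SPRT-z.
\end{enumerate}

Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:unique} characterises it. Section~\ref{sec:sprtz} compares it with the six-region method, Section~\ref{sec:extensions} relaxes the known-variance Gaussian model, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:construction}--\ref{app:extensions} contain the proofs in the same order.

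\section{The Construction: Matching Quantiles among Surviving Paths}
\label{sec:construction}

We first fix the model (Section~\ref{subsec:model}) and define horizon-free inference (Section~\ref{subsec:free}). Sections~\ref{subsec:matching} and~\ref{subsec:compute} give the limits and their computation.

\subsection{Brownian Model and Stopping Rules}
\label{subsec:model}

At fixed information times $0<t_1<t_2<\cdots$, we observe
\[
S_k=W(t_k)+\theta t_k,\qquad \theta\in\mathbb R,
\]
where $W$ is standard Brownian motion. The $\sigma$-field $\F_k$ is generated by $S_1,\ldots,S_k$ and an independent randomiser whose law is free of $\theta$. On $\F_k$,
\begin{equation}
\label{eq:lr}
\frac{dP_\theta}{dP_0}=\exp\bigl(\theta S_k-\tfrac12\theta^2t_k\bigr),
\end{equation}
so the null events in $\F_k$ are the same for every $\theta$.

A \emph{stopping rule} is a stopping time $T$ with values in $\{1,2,\ldots,\infty\}$. With horizon $K$, the experiment ends at $\tau_K=\min(T,K)$. Throughout, looks and horizons range over the indices $k$ with $P_0(T\ge k)>0$.

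For SPRT-z, measure $\theta$ in units of the Minimum Detectable Effect (MDE). The two-sided score is then $\log\cosh S_k-t_k/2$, and the test continues while it lies between Wald's boundaries $B<0<A$. Up to a null event, this means
\begin{equation}
\label{eq:wedge}
w_k<|S_k|<e_k,
\end{equation}
where $w_k=\arcosh\max\{1,\exp(B+t_k/2)\}$ and $e_k=\arcosh\exp(A+t_k/2)$. A stop is for \emph{futility} if $|S_k|\le w_k$ and for \emph{efficacy} if $|S_k|\ge e_k$. We call any rule of the form~\eqref{eq:wedge}, with $0\le w_k<e_k<\infty$, a \emph{symmetric wedge rule}.

\subsection{Horizon-Free Confidence Limits}
\label{subsec:free}

Fix $u\in(0,1)$. An \emph{exact $u$-limit at horizon $K$} is a real $\F_{\tau_K}$-measurable variable $Y$ such that
\[
P_\theta(Y>\theta)=u\qquad\text{for all }\theta.
\]
The levels $u=0.025$, $0.5$, and $0.975$ give a lower 95\% endpoint, an MUE, and an upper endpoint.

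A \emph{horizon-free $u$-limit} is an adapted real sequence $(Y_k)$ such that $Y_{\tau_K}$ is an exact $u$-limit for every $K$. A platform can display $Y_k$ at look $k$ and report whichever value is on display when the experiment ends. We identify two sequences if their $k$th terms agree almost surely on $\{T\ge k\}$ for every $k$.

\subsection{Survivor Matching}
\label{subsec:matching}

For $x\in[-\infty,\infty]$, define the upper tails of the paths that reach look $k$ and of those that survive it:
\[
F_k(\theta,x)=P_\theta(T\ge k,\ S_k>x),\qquad
G_k(\theta,x)=P_\theta(T>k,\ S_k>x).
\]
For a candidate effect $\theta$, define thresholds $c_k=c_k(\theta,u)\in[-\infty,\infty]$ by
\begin{equation}
\label{eq:recursion}
c_1=\theta t_1-\sqrt{t_1}\,\Phi^{-1}(u),\qquad
F_{k+1}(\theta,c_{k+1})=G_k(\theta,c_k).
\end{equation}
The first threshold has probability $u$ above it. Each later threshold reranks the survivors by their new statistic and keeps the same surviving probability above the threshold. The limit reported at $S_k=x$ is the effect whose threshold passes through $x$.

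\begin{theorem}[Existence]
\label{thm:exist}
In the Brownian model, let $T$ be any stopping rule. For every look $k$, $x\in\mathbb R$, and $u\in(0,1)$, the equation $c_k(\theta,u)=x$ has a unique real solution $\theta=L_k^u(x)$. Write $\hat L_K^u=L^u_{\tau_K}(S_{\tau_K})$.
\begin{enumerate}
\item[(a)] The function $L_k^u$ is continuous and strictly increasing. It depends only on $t_1,\ldots,t_k$ and the stopping rule before look $k$.
\item[(b)] For all $\theta$ and $K$, $P_\theta(\hat L_K^u>\theta)=u$ and $P_\theta(\hat L_K^u=\theta)=0$.
\item[(c)] For $u<v$,
\[
0\le L_k^v(x)-L_k^u(x)\le\frac{\Phi^{-1}(v)-\Phi^{-1}(u)}{\sqrt{t_1}}.
\]
\end{enumerate}
\end{theorem}

Thus $\hat L_K^{1/2}$ is median unbiased, and $[\hat L_K^{\gamma/2},\hat L_K^{1-\gamma/2}]$ has coverage exactly $1-\gamma$. The interval contains the MUE and is never longer than the fixed-sample interval from the first look.

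By conditioning, exactness also holds for a random schedule and horizon that are independent of the outcomes. The analyst never needs to know their unrealised part. A horizon chosen from the observed effect changes the stopping rule and is not covered.

\subsection{Computation}
\label{subsec:compute}

Suppose the test continues while $S_k\in\mathcal C_k$, and ends with $S_m=x$. Let $\phi_\Delta$ be the $N(0,\Delta)$ density and $\Delta_k=t_{k+1}-t_k$. The limit is found in three steps:
\begin{enumerate}
\item \textbf{Subdensities:} For a candidate $\theta$, run the recursion of \citet{armitage1969} up to look $m$:
\[
f_1(y)=\phi_{t_1}(y-\theta t_1),\qquad
f_{k+1}(y)=\int_{\mathcal C_k}f_k(s)\,\phi_{\Delta_k}(y-s-\theta\Delta_k)\,ds.
\]
\item \textbf{Thresholds:} Starting from $c_1$, solve $\int_{c_{k+1}}^\infty f_{k+1}=\int_{\mathcal C_k\cap(c_k,\infty)}f_k$ for each $k<m$.
\item \textbf{Bisection:} Raise $\theta$ if $c_m<x$, and lower it otherwise.
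\end{enumerate}
Appendix~\ref{app:construction} shows that $c_m$ moves continuously and monotonically from $-\infty$ to $\infty$ as $\theta$ increases. Widening the search interval therefore always brackets the root.

\section{Uniqueness and Admissibility}
\label{sec:unique}

Exactness alone does not determine a horizon-free limit, since one could simply discard everything after the first look. Section~\ref{subsec:admissible} shows that either admissibility or monotonicity in the current statistic determines it. Section~\ref{subsec:orderings} relates the result to orderings of the sample space.

\subsection{Accuracy at Every Horizon}
\label{subsec:admissible}

We use the classical comparison of confidence limits. An estimator $Y$ is \emph{at least as accurate} as $Y'$ if
\begin{equation}
\label{eq:accuracy}
(\theta-\eta)\{P_\theta(Y>\eta)-P_\theta(Y'>\eta)\}\ge0
\qquad\text{for all }\theta,\eta\in\mathbb R.
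\end{equation}
In words, $Y$ is no more likely than $Y'$ to fall beyond any false value $\eta$, on either side of the truth. It \emph{dominates} $Y'$ if the inequality is also strict for some pair. An estimator is \emph{admissible at horizon $K$} if no real $\F_{\tau_K}$-measurable estimator dominates it. These competitors may use the horizon, the whole observed path, and randomisation.

\begin{theorem}[Characterisation]
\label{thm:unique}
In the Brownian model, fix any stopping rule and $u\in(0,1)$.
\begin{enumerate}
\item[(a)] $\hat L_{K+1}^u$ is at least as accurate as $\hat L_K^u$.
\item[(b)] $\hat L_K^u$ is admissible at horizon $K$, for every $K$.
\item[(c)] If $(Y_k)$ is any other horizon-free $u$-limit, then $\hat L_K^u$ dominates $Y_{\tau_K}$ at the first horizon $K$ at which they differ.
\item[(d)] No other horizon-free $u$-limit has its $k$th term equal to a nondecreasing function of $S_k$ for every $k$.
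\end{enumerate}
In particular, exactly one horizon-free $u$-limit is admissible at every horizon.
\end{theorem}

Part (b) says that knowing the horizon cannot give a uniform improvement. Part (c) applies, for example, to limits computed conditionally on the final look and on whether a boundary was crossed. It does not assert domination at later horizons, and conditional limits offer a conditional guarantee that ours do not.

\subsection{Relation to Sample-Space Orderings}
\label{subsec:orderings}

Suppose that $T=\min\{k:S_k\notin\mathcal C_k\}$. When $\mathcal C_k=(a_k,b_k)$, the stagewise ordering ranks above an outcome $(m,x)$ the paths in
\begin{equation}
\label{eq:stagewise}
\{T<m,\ S_T\ge b_T\}\cup\{T\ge m,\ S_m>x\}.
\end{equation}
Like the sample-mean and six-region orderings, it does not change with the candidate effect. For any such ordering, the event that a limit exceeds $\theta$ is an upper set of the ordering. We therefore say that a family of limits $(Y^u)$ \emph{comes from a fixed ordering} if the events $\{Y^u>\theta\}$, over all $\theta$ and $u$, are pairwise nested up to null sets.

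\begin{theorem}[When an ordering suffices]
\label{thm:order}
In the Brownian model, let each $\mathcal C_k$ be a nonempty finite union of open intervals with disjoint closures. If $\mathcal C_1,\ldots,\mathcal C_{K-1}$ are all intervals, then $\hat L_K^u$ is almost surely the stagewise limit. Otherwise, $(\hat L_K^u)_{0<u<1}$ does not come from a fixed ordering.
\end{theorem}

For two-sided SPRT-z, the second case applies as soon as $t_{K-1}>2|B|$. By Theorem~\ref{thm:unique}, no rearrangement of the six regions, and no other fixed ordering, can give exact limits that are both horizon-free and admissible at every horizon. The rank of an earlier futility stop relative to a later outcome has to depend on the candidate effect.

\section{Estimation after the Two-Sided SPRT-z}
\label{sec:sprtz}

We now compare the two methods on the rule that motivated them. Section~\ref{subsec:six} establishes the exactness and horizon dependence of the six-region method. Sections~\ref{subsec:asym} and~\ref{subsec:late} give one limitation of each method.

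\subsection{Monotonicity and Horizon Dependence of the Six-Region Ordering}
\label{subsec:six}

The ordering of \citet{ho2026} places outcomes with a positive final statistic above all others. Among positive outcomes, efficacy ranks above truncation, which ranks above futility. Earlier efficacy stops and later futility stops rank higher, and the final statistic breaks ties within a look. Nonpositive outcomes follow the mirror-image order. A crossing at look $K$ counts as a crossing.

Let $p_K(\theta;m,x)$ be the probability of an outcome ranked at least as high as a stop at look $m$ with $S_m=x$. The six-region limit $\lambda_K^u(m,x)$ solves $p_K(\theta;m,x)=u$. \citet{ho2026} checked monotonicity in $\theta$ on simulation grids and left its proof open.

\begin{theorem}[Six-region limits]
\label{thm:six}
Consider a symmetric wedge rule in the Brownian model, with any fixed information times.
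\begin{enumerate}
\item[(a)] For every outcome, $p_K(\theta;m,x)$ is continuous and strictly increasing in $\theta$, with limits $0$ and $1$. The root $\lambda_K^u$ is unique and is an exact $u$-limit at horizon $K$.
\item[(b)] Let $(m,x)$ be a futility outcome and $K\ge m$. The sign of $\lambda_K^u(m,x)$ does not depend on $K$. If the limit is nonzero, then
\[
|\lambda_{K+1}^u(m,x)|<|\lambda_K^u(m,x)|.
\]
\item[(c)] For every $u$ and $K$, the limits $\lambda_K^u(\tau_K,S_{\tau_K})$ and $\hat L_K^u$ almost surely have the same sign.
\end{enumerate}
\end{theorem}

Part (a) concerns the exact tail probability rather than its Monte Carlo estimate. By part (b), a futility interval that contains zero becomes strictly shorter with each additional planned look, although no further data are collected. By part (c), switching to survivor matching does not change whether an interval excludes zero.

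The horizon can matter substantially under coarse monitoring. Take $(\alpha,\beta)=(0.05,0.20)$, so that $A=\log16$ and $B=\log(4/19)$. Let $t_k=3.12k$, which puts the fixed-horizon sample size at about 2.5 batches. Then $0<w_1<0.061$ and $e_1>5$. Suppose the test stops with $S_1=0$. With $K=1$, the six-region 95\% interval is $\pm1.96/\sqrt{3.12}\approx\pm1.11$ MDE. With $K=2$ and $\theta=0.83$,
\begin{align*}
1-p_2(\theta;1,0)
&\le P_\theta(S_2\le0)+P_\theta(-w_1\le S_1\le0)+P_\theta(S_1\le-e_1)\\
&<0.0192+0.0048+0.0001<0.025.
\end{align*}
By symmetry and part (b), every horizon $K\ge2$ gives an interval inside $\pm0.83$ MDE, about a quarter shorter or more. Survivor matching reports $\pm1.11$ MDE at every horizon, so it is the wider interval on this outcome.

\subsection{Unequal Directional Targets}
\label{subsec:asym}

A team may use different thresholds for an uplift and a regression. Targets $+\delta_+$ and $-\delta_-$ give the score
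\begin{equation}
\label{eq:asym}
\log\Bigl\{\tfrac12\exp\bigl(\delta_+S_k-\tfrac12\delta_+^2t_k\bigr)
+\tfrac12\exp\bigl(-\delta_-S_k-\tfrac12\delta_-^2t_k\bigr)\Bigr\}.
\end{equation}

\begin{proposition}
\label{prop:asym}
Fix $B<0<A$ and positive targets $\delta_+\ne\delta_-$. For the rule based on~\eqref{eq:asym}, with regions still split by the sign of the final statistic, there are a two-look schedule and a futility outcome whose six-region tail probability fails to be nondecreasing in $\theta$.
\end{proposition}

The example lies far in the tail, so it does not show a failure at conventional confidence levels. It does show that symmetry cannot be dropped from Theorem~\ref{thm:six}(a). Theorems~\ref{thm:exist} and~\ref{thm:unique} apply to this rule without change.

\subsection{Interval Length at Late Looks}
\label{subsec:late}

Survivor matching can assign the same limit to a range of levels. For wedge rules, we can say exactly when this collapses an interval.

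\begin{proposition}
\label{prop:late}
For a symmetric wedge rule, let $q_k$ be the probability under $\theta=0$ of a futility stop before look $k$. If $q_k<1-\gamma$, then $L_k^{\gamma/2}(x)<L_k^{1-\gamma/2}(x)$ for every $x$. If $q_k\ge1-\gamma$, then both limits equal zero at $x=0$.
\end{proposition}

A 95\% interval can thus collapse only at looks that a null experiment reaches with probability at most 5\%. Coverage remains exact because it averages over all outcomes. By Theorem~\ref{thm:unique}, an exact method that removes this behaviour on a set of positive probability must either use the horizon or be inadmissible at some horizon.

\section{Unknown Variance and Non-Gaussian Outcomes}
\label{sec:extensions}

\subsection{Exact Intervals after Sequential $t$-Tests}

The construction needs only a monotone likelihood ratio. Let $(P_\theta)$ be indexed by a real interval and mutually equivalent on each $\F_k$. Suppose that, for $\eta<\theta$, the ratio $dP_\theta/dP_\eta$ on $\F_k$ is a nondecreasing function of an $\F_k$-measurable statistic $X_k$ with an atomless law. Use $X_k$ in place of $S_k$ in~\eqref{eq:recursion}, start from $P_\theta(X_1>c_1)=u$, and take the smallest solution at each step.

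\begin{proposition}
\label{prop:mlr}
Under these assumptions, for any stopping rule and horizon, the set
\[
\bigl\{\theta:\ c_{\tau_K}(\theta,1-\gamma/2)<X_{\tau_K}\le c_{\tau_K}(\theta,\gamma/2)\bigr\}
\]
is a possibly empty interval, has coverage exactly $1-\gamma$, and does not use later looks.
\end{proposition}

Consider two normal arms with a common unknown variance and fixed sample sizes at each look. Let $\F_k$ be generated by the signed pooled $t$-statistics up to look $k$. The likelihood ratio for two standardised effects is the ratio of noncentral $t$ densities at the latest statistic \citep{hall1965}, and this ratio is monotone \citep{kruskal1954}. Proposition~\ref{prop:mlr} therefore gives exact intervals for the standardised effect after the two-sided sequential $t$-test of \citet{hajnal1961}, which SPRT-z approximates.

\subsection{Fixed-Look Limit for the Deployed Statistic}

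Deployed SPRT-z uses the unpooled two-sample statistic $z_k$ and an estimated target $\psi_k$. The target is the relative MDE $r_N$ times the lagged control mean, divided by a standard error computed from lagged variances. Put
\[
\hat t_k=\psi_k^2,\qquad \hat S_k=\psi_kz_k.
\]
The deployed score is then exactly $\log\cosh\hat S_k-\hat t_k/2$. We compute $L_m^u(\hat S_m)$ at the stopping look from the realised times $\hat t_1,\ldots,\hat t_m$. It may be defined arbitrarily if these are not positive and increasing.

We use the design sequence of \citet[Theorem~1]{ho2026}. The number of looks, allocation proportions, and cohort proportions are fixed as traffic $N$ grows. The burn-in size $\nu_N$ tends to infinity, $\nu_N/N$ has a finite limit, and $r_N\sqrt N$ is a positive constant. The arms are independent, each with i.i.d.\ outcomes of positive finite variance and mean $\mu>0$. We then add $\theta r_N\mu$ to every treatment outcome.

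\begin{proposition}
\label{prop:deployed}
Along this sequence, for each fixed $\theta$ and $u$, the probability that the computed limit exceeds $\theta$ tends to $u$.
\end{proposition}

Multiplying the limits by $r_N$ gives an asymptotically median unbiased estimate and asymptotically exact intervals for the relative lift. The result gives no finite-$N$ error bound.

\section{Conclusion}
\label{sec:conclusion}

In the Brownian model, exact estimation after a prespecified stopping rule never requires the looks that were not taken. Survivor matching gives the unique horizon-free limits that are admissible at every horizon. It extends the stagewise method to rules with an inner futility wedge, where no fixed ordering has these properties.

For two-sided SPRT-z, both the six-region method and survivor matching are exact in this model, and they agree on whether zero is excluded. The six-region method needs the planned horizon after a futility stop. Survivor matching needs only the realised schedule, but can give degenerate intervals at late looks. Our results are analytical. We have not compared average interval lengths or assessed finite-sample coverage for skewed outcomes, and both should be simulated before deployment.

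\appendix

\section{Construction and Exactness}
\label{app:construction}

This appendix proves Theorem~\ref{thm:exist}. The main step is that matching from one look to the next is monotone in the candidate effect.

\subsection{The Matching Map}

We use the Neyman--Pearson lemma in the following form.

\begin{lemma}[Threshold comparison]
\label{lem:np}
Let $E'\subseteq H$ be events in $\F_k$, and let $E=H\cap\{S_k>c\}$ with $c\in[-\infty,\infty]$. If $P_\eta(E)=P_\eta(E')$, then
\[
(\theta-\eta)\{P_\theta(E)-P_\theta(E')\}\ge0.
\]
The inequality is strict for $\theta\ne\eta$ unless $E=E'$ almost surely.
\end{lemma}

\begin{proof}
If $c$ is infinite, the events are nested and hence equal almost surely. Otherwise, write $dP_\theta/dP_\eta=\ell(S_k)$ on $\F_k$. Then
\[
P_\theta(E)-P_\theta(E')=\E_\eta\bigl[(\ind_E-\ind_{E'})\{\ell(S_k)-\ell(c)\}\bigr].
\]
By~\eqref{eq:lr}, the integrand almost surely has the strict sign of $\theta-\eta$ wherever the indicators differ.
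\end{proof}

Given $\F_k$, the variable $S_{k+1}$ has a positive density on $\mathbb R$. Hence $F_{k+1}(\theta,\cdot)$ is a strictly decreasing bijection from $[-\infty,\infty]$ to $[0,P_\theta(T>k)]$. Define $M_k(\theta,x)$ as the unique $y$ with $F_{k+1}(\theta,y)=G_k(\theta,x)$.

\begin{lemma}[Monotone matching]
\label{lem:match}
The map $M_k:\mathbb R\times[-\infty,\infty]\to[-\infty,\infty]$ is continuous, is nondecreasing in each argument, and satisfies $M_k(\theta,\pm\infty)=\pm\infty$. If $y=M_k(\eta,x)$, then
\begin{equation}
\label{eq:gain}
(\theta-\eta)\{F_{k+1}(\theta,y)-G_k(\theta,x)\}\ge0.
\end{equation}
If $y$ is finite, this inequality is strict for $\theta\ne\eta$, and $M_k(\theta,x)>y$ for $\theta>\eta$.
\end{lemma}

\begin{proof}
Monotonicity in $x$ and the endpoint values follow from the definition. The functions $F_{k+1}$ and $G_k$ are jointly continuous, because the statistics have no atoms and $P_\theta$ is continuous in total variation on $\F_{k+1}$. If $(\theta_n,x_n)\to(\theta,x)$, every subsequential limit of $M_k(\theta_n,x_n)$ in the compact set $[-\infty,\infty]$ therefore solves the defining equation at $(\theta,x)$. Uniqueness gives continuity.

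Apply Lemma~\ref{lem:np} at look $k+1$ with
\[
H=\{T>k\},\qquad E=H\cap\{S_{k+1}>y\},\qquad E'=H\cap\{S_k>x\}.
\]
This gives~\eqref{eq:gain}. If $y$ is finite, then $0<P_\eta(E\mid\F_k)<1$ on $H$, whereas $E'\in\F_k$. The events differ with positive probability, so the inequality is strict.

For $\theta>\eta$, inequality~\eqref{eq:gain} reads $F_{k+1}(\theta,y)\ge F_{k+1}(\theta,M_k(\theta,x))$. Hence $y\le M_k(\theta,x)$, strictly when $y$ is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\textbf{Inversion.}
Let $Q_k(\theta,\cdot)$ be the result of applying $M_1(\theta,\cdot),\ldots,M_{k-1}(\theta,\cdot)$ in turn, so that $c_k(\theta,u)=Q_k(\theta,c_1(\theta,u))$. By Lemma~\ref{lem:match}, $Q_k$ is continuous, is nondecreasing in both arguments, and fixes $\pm\infty$. Thus $c_k$ is continuous, nondecreasing in $\theta$, and nonincreasing in $u$.

The threshold $c_1$ is strictly increasing in $\theta$. If $c_{k+1}(\eta,u)$ is finite and $\theta>\eta$, then
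\[
c_{k+1}(\theta,u)\ge M_k(\theta,c_k(\eta,u))>c_{k+1}(\eta,u).
\]
For $\theta\ge0$, we have $c_k(\theta,u)\ge Q_k(0,c_1(\theta,u))$, which tends to $\infty$ with $\theta$. Likewise $c_k(\theta,u)\to-\infty$ as $\theta\to-\infty$. So $c_k(\cdot,u)$ takes every real value exactly once. Its inverse $L_k^u$ is continuous and strictly increasing, and
\begin{equation}
\label{eq:dual}
L_k^u(x)>\theta\iff x>c_k(\theta,u).
\end{equation}
The functions $F_1,\ldots,F_k$ and $G_1,\ldots,G_{k-1}$ involve only $t_1,\ldots,t_k$ and the rule before look $k$. This proves (a).

\medskip\noindent\textbf{Exactness.}
Write
\[
E_K(\eta,u)=\{\hat L_K^u>\eta\}=\{S_{\tau_K}>c_{\tau_K}(\eta,u)\}.
\]
The events for horizons $K$ and $K+1$ agree on $\{T\le K\}$, so
\begin{equation}
\label{eq:step}
P_\theta(E_{K+1}(\eta,u))-P_\theta(E_K(\eta,u))
=F_{K+1}(\theta,c_{K+1}(\eta,u))-G_K(\theta,c_K(\eta,u)).
\end{equation}
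The right side vanishes at $\theta=\eta$, and $P_\eta(E_1(\eta,u))=u$. Also, $\hat L_K^u=\theta$ requires $S_k=c_k(\theta,u)$ for some $k\le K$, which is a null event. This proves (b).

\medskip\noindent\textbf{Nesting and length.}
Nesting follows from~\eqref{eq:dual}, since $c_k$ is nonincreasing in $u$. Let $\theta=L_k^u(x)$, and let $d$ be the upper bound in (c). Then $c_1(\theta+d,v)=c_1(\theta,u)$. Monotonicity of $Q_k$ in its first argument gives $c_k(\theta+d,v)\ge c_k(\theta,u)=x$. By~\eqref{eq:dual}, $L_k^v(x)\le\theta+d$. \qed

\section{Characterisation Proofs}
\label{app:unique}

Both proofs use a reduction to finite thresholds. Fix $\eta$, $u$, and $K$, and write $c_k=c_k(\eta,u)$. Let $m$ be the last index at most $K$ with $c_m$ finite. Infinite thresholds persist, so $c_1,\ldots,c_m$ are all finite.

If $m<K$ and $c_{m+1}=\infty$, then $G_m(\eta,c_m)=0$, so $S_m\le c_m$ almost surely on $\{T>m\}$. If $c_{m+1}=-\infty$, then $S_m>c_m$ almost surely on $\{T>m\}$. In every case,
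\begin{equation}
\label{eq:reduce}
E_K(\eta,u)=\{S_{\tau_m}>c_{\tau_m}\}\quad\text{almost surely}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:unique}}

Part (a) follows from~\eqref{eq:gain} and~\eqref{eq:step}.

\medskip\noindent\textbf{Uniqueness.}
Let $(Y_k)$ be a different horizon-free $u$-limit. Let $K$ be the first index for which $Y_K\ne L_K^u(S_K)$ with positive probability on $\{T\ge K\}$. At this horizon, both limits are exact and they agree on $\{T<K\}$. For each $\eta$, the events
\[
E=\{T\ge K,\ S_K>c_K(\eta,u)\},\qquad E'=\{T\ge K,\ Y_K>\eta\}
\]
therefore have equal $P_\eta$-probability. Lemma~\ref{lem:np} shows that $\hat L_K^u$ is at least as accurate as $Y_{\tau_K}$. For some rational $\eta$, the events differ with positive probability, and the comparison is then strict. This proves (c).

If $Y_K$ were a nondecreasing function of $S_K$, the two events would be nested for every $\eta$. They would then be equal almost surely, a contradiction. This proves (d).

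\medskip\noindent\textbf{Admissibility: setup.}
We use distant alternatives, in the manner of \citet{stein1956}. Let $Y$ be $\F_{\tau_K}$-measurable and at least as accurate as $\hat L_K^u$. Fix $\eta$, take $m$ as in~\eqref{eq:reduce}, and put
\[
D=\ind\{Y>\eta\}-\ind\{\hat L_K^u>\eta\}.
\]
It suffices to show that $D=0$ almost surely, since applying this to all rational $\eta$ gives $Y=\hat L_K^u$.

By assumption, $(\theta-\eta)\E_\theta D\ge0$, and continuity gives $\E_\eta D=0$. By~\eqref{eq:reduce}, $D\le0$ where $S_{\tau_m}>c_{\tau_m}$, and $D\ge0$ elsewhere. For $j\le m$, set $\rho_j(\theta)=\exp(\theta c_j-\theta^2t_j/2)$. Equation~\eqref{eq:lr} gives
\begin{equation}
\label{eq:chernoff}
P_\theta(S_j\le c_j)\le\rho_j(\theta)\quad(\theta\ge0),\qquad
P_\theta(S_j>c_j)\le\rho_j(\theta)\quad(\theta\le0).
\end{equation}
For $j>k$, the ratio $\rho_j(\theta)/\rho_k(\theta)$ tends to zero as $|\theta|\to\infty$.

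\medskip\noindent\textbf{Admissibility: looks before $m$.}
Let $k<m$, and suppose inductively that $D=0$ on $\{T<k\}$. Since $D\ind\{T=k\}$ is $\F_k$-measurable,
\[
\E_\theta D=\rho_k(\theta)h(\theta)+\E_\theta[D;\,T>k],
\qquad
h(\theta)=\E_0\bigl[De^{\theta(S_k-c_k)};\,T=k\bigr].
\]
On $\{T=k\}$ we have $D\,(S_k-c_k)\le0$, so $h$ is nonincreasing. By~\eqref{eq:chernoff}, the term $\E_\theta[D;T>k]$ is at most $\sum_{j=k+1}^m\rho_j(\theta)$ for $\theta\ge0$, and at least the negative of this sum for $\theta\le0$.

Divide by $\rho_k(\theta)$ and use the sign of $\E_\theta D$. Letting $\theta\to\pm\infty$ gives $h(\infty)\ge0\ge h(-\infty)$. Hence $h$ is constant, and
\[
0=h'(0)=\E_0[D\,(S_k-c_k);\,T=k].
\]
It follows that $D=0$ on $\{T=k\}$. By induction, $D=0$ on $\{T<m\}$.

\medskip\noindent\textbf{Admissibility: the remaining paths.}
Split $\{T\ge m\}$ into $N_+=\{T\ge m,S_m>c_m\}$, where $D\le0$, and $N_-=\{T\ge m,S_m\le c_m\}$, where $D\ge0$. Suppose that $m=K$ or $c_{m+1}=\infty$. Then $\tau_K=m$ almost surely on $N_+$, so $D\ind_{N_+}$ is $\F_m$-measurable up to a null set. For $\theta>\max(\eta,0)$,
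\[
0\le\E_\theta D\le\rho_m(\theta)\Bigl\{1-\E_0\bigl[|D|e^{\theta(S_m-c_m)};\,N_+\bigr]\Bigr\}.
\]
The last expectation diverges as $\theta\to\infty$ unless $D=0$ on $N_+$. Thus $D\ge0$ almost surely, and $\E_\eta D=0$ gives $D=0$.

If instead $m<K$ and $c_{m+1}=-\infty$, then $\tau_K=m$ on $N_-$. The same argument with $\theta\to-\infty$ gives $D=0$ on $N_-$, and then everywhere. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:order}}

\textbf{Interval regions.}
If $\mathcal C_j=(a_j,b_j)$, then $M_j(\eta,x)$ is finite exactly when $x\in\mathcal C_j$. With $m$ as in~\eqref{eq:reduce}, we therefore have $c_j\in\mathcal C_j$ for $j<m$, and either $m=K$ or $c_m\notin\mathcal C_m$. So $(m,c_m)$ is a possible outcome, and $E_K(\eta,u)$ is almost surely its stagewise upper set~\eqref{eq:stagewise}. This set has $P_\eta$-probability $u$. It is therefore the event that the stagewise $u$-limit exceeds $\eta$. Taking all rational $\eta$ proves that the limits agree.

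\medskip\noindent\textbf{A region with a gap.}
Suppose that $k<K$ and $\mathcal C_k$ is not an interval. Choose $x'<x$ in a gap between two of its components. For every $\theta$,
\[
0<G_k(\theta,x')=G_k(\theta,x)<P_\theta(T>k),
\]
so $M_k(\theta,x')$ is finite. Fix $\theta<\theta'$. Since $Q_k$ is continuous and fixes $\pm\infty$, there are levels with $c_k(\theta,u)=x$ and $c_k(\theta',u')=x'$. Put $E=E_K(\theta,u)$ and $E'=E_K(\theta',u')$.

The event $\{T=k,\ x'<S_k\le x\}$ has positive probability and lies in $E'\setminus E$. For the other direction, sum~\eqref{eq:step} over the horizons $k,\ldots,K-1$ and apply~\eqref{eq:gain}. This gives
\[
P_\theta(E\cap\{T>k\})=G_k(\theta,x),\qquad
P_\theta(E'\cap\{T>k\})<G_k(\theta,x'),
\]
where the inequality is strict because $c_{k+1}(\theta',u')$ is finite. The right sides are equal, so $E\setminus E'$ also has positive probability. The events are not nested. \qed

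\section{Proofs for Wedge Rules}
\label{app:six}

\subsection{Folding the Path}

For a symmetric wedge rule, a look $m$, and $x\ge0$, define
\[
V(m,x)=\{T<m,\ |S_T|\ge e_T\}\cup\{T\ge m,\ |S_m|\ge x\}.
\]
The next lemma rests on the stochastic ordering of the absolute value of a normal random walk. \citet[Theorem~4]{hsiau2025} prove this ordering for equal spacing. We repeat their argument for general information times.

\begin{lemma}[Folded monotonicity]
\label{lem:fold}
$P_\theta(V(m,x))$ is even in $\theta$ and nondecreasing in $|\theta|$.
\end{lemma}

\begin{proof}
Put $R_k=|S_k|$, with $R_0=t_0=0$. Then
\[
V(m,x)=\bigcup_{j<m}\{R_i>w_i\ \text{for all }i<j,\ R_j\ge e_j\}
\ \cup\ \{R_i>w_i\ \text{for all }i<m,\ R_m\ge x\},
\]
which is an increasing event in $(R_1,\ldots,R_m)$.

Under $P_0$, the sequence $(R_k)$ is Markov, and the sign of $S_k$ is independent of $(R_1,\ldots,R_k)$. By~\eqref{eq:lr}, the likelihood ratio of this vector is $\exp(-\theta^2t_k/2)\cosh(\theta R_k)$. Hence $(R_k)$ is Markov under $P_\theta$. Over a step of length $\Delta$, its transition density from $r$ is proportional, in $y>0$, to
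\[
e^{-y^2/(2\Delta)}\cosh(ry/\Delta)\cosh(\theta y).
\]
For $a\ge b\ge0$, the ratio $\cosh(ay)/\cosh(by)$ is nondecreasing in $y>0$. The transition law is therefore stochastically nondecreasing in both $r$ and $|\theta|$. Generating two chains by quantile transforms of common uniform variables orders them at every look, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:six}}

\textbf{Monotonicity.}
Write $\tau=\tau_K$. For $m\le K$ and $x\ge0$, put
\[
U(m,x)=V(m,x)\cap\{S_\tau>0\},\qquad g(\theta)=P_\theta(U(m,x)).
\]
For an outcome $(m,x)$ with $x>0$, the six-region upper set is $U(m,x)$. Indeed, this event contains all earlier positive efficacy stops, no earlier futility stops, and the outcomes at look $m$ with $S_m\ge x$. It contains all later positive outcomes if $x\le w_m$, and none if $x\ge e_m$. For $x\le0$, reflection gives $p_K(\theta;m,x)=1-P_{-\theta}(U(m,|x|))$. It is therefore enough to study $g$.

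By~\eqref{eq:lr},
\[
g(\theta)=\E_0\bigl[\exp(\theta S_\tau-\tfrac12\theta^2t_\tau);\ U(m,x)\bigr].
\]
Since $S_\tau>0$ on this event, the integrand is strictly increasing for $\theta\le0$. Hence so is $g$. The event $V(m,x)$ and the time $\tau$ are unchanged by reflecting the path, so
\[
g(\theta)=P_\theta(V(m,x))-g(-\theta).
\]
For $\theta\ge0$, the first term is nondecreasing by Lemma~\ref{lem:fold}, and $g(-\theta)$ is strictly decreasing. Thus $g$ is strictly increasing on $\mathbb R$. It is continuous, and its limits are $0$ and $1$ because
\[
\{S_1\ge\max(e_1,x)\}\subseteq U(m,x)\subseteq\bigcup_{k\le K}\{S_k>0\}.
\]
The ordering arranges finitely many intervals of outcomes in a line, and the outcome law has no atoms. Hence $p_K(\theta;\tau,S_\tau)$ is uniform under $P_\theta$. Since $\lambda_K^u>\theta$ exactly when this variable is below $u$, part (a) follows.

\medskip\noindent\textbf{Horizon dependence.}
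Let $\pi_K(\theta)=P_\theta(S_{\tau_K}>0)$. The upper set of a futility outcome at look $m$ differs from $\{S_{\tau_K}>0\}$ only by a fixed set of futility stops at looks up to $m$. Hence $p_K-\pi_K$ does not depend on $K\ge m$.

Symmetry gives $c_k(0,1/2)=0$ for all $k$, so $\pi_K(\theta)=P_\theta(E_K(0,1/2))$. By~\eqref{eq:step} and the strict form of~\eqref{eq:gain}, the difference $p_{K+1}-p_K$ is positive for $\theta>0$, zero at $\theta=0$, and negative for $\theta<0$. If $\lambda_K^u>0$, then, suppressing the outcome,
\[
p_{K+1}(0)=p_K(0)<u<p_{K+1}(\lambda_K^u).
\]
Thus $0<\lambda_{K+1}^u<\lambda_K^u$. Negative roots are handled in the same way, and a zero root stays zero. This proves (b).

\medskip\noindent\textbf{Agreement at zero.}
Take $u\le1/2$ and $c_k=c_k(0,u)$, so that $c_1\ge0$. By symmetry,
\begin{equation}
\label{eq:null}
M_j(0,x)=0\ \ (0\le x\le w_j),\qquad
0<M_j(0,x)<\infty\ \ (w_j<x<e_j),\qquad
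M_j(0,x)=\infty\ \ (x\ge e_j).
\end{equation}
Let $m$ be the first look with $c_m\notin(w_m,e_m)$, or $K$ if there is none before $K$. The later thresholds are all zero if $c_m\le w_m$, and all infinite if $c_m\ge e_m$. Therefore $E_K(0,u)=U(m,c_m)$ almost surely.

This is an upper set of the six-region ordering with null probability $u$. So is $\{\lambda_K^u>0\}$, and the two events agree almost surely. Reflection handles $u>1/2$. Each limit is almost surely nonzero, which proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:asym}}

By reflection, assume that $\delta_+<\delta_-$. Set $a=\delta_+/2$, and choose
\[
a<b<\delta_-/2,\qquad -\tfrac12(b-a)<\theta_1<\theta_2<0,\qquad \kappa>a/|\theta_2|.
\]
Take $K=2$, $t_1=n$, and $t_2=(1+\kappa)n$. The score~\eqref{eq:asym} is convex in $S_1$ and tends to $-\infty$ at both $S_1=-bn$ and $S_1=0$. For large $n$, the outcome $(1,-bn)$ is therefore a futility stop, and the lower continuation interval lies below it. The upper continuation interval $J_n$ has endpoints
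\[
an+(B+\log2)/\delta_++o(1)\quad\text{and}\quad an+(A+\log2)/\delta_++o(1).
\]

The outcomes ranked below $(1,-bn)$ are the first-look stops with $S_1<-bn$ and the second-look outcomes with $S_2\le0$. Their probability $H_n(\theta)$ satisfies
\[
P_\theta(S_1\in J_n,\ S_2\le0)\le H_n(\theta)\le P_\theta(S_1\in J_n)+P_\theta(S_1<-bn).
\]
Let $\theta\in\{\theta_1,\theta_2\}$. Since $a+\kappa\theta<0$, we have $P_\theta(S_2\le0\mid S_1\in J_n)\to1$. Also,
\[
P_\theta(S_1\in J_n)=e^{-n(a-\theta)^2/2+o(n)},\qquad
P_\theta(S_1<-bn)\le e^{-n(b+\theta)^2/2},
\]
and $b+\theta>a-\theta>0$. Thus $-n^{-1}\log H_n(\theta)\to(a-\theta)^2/2$. For large $n$, it follows that $H_n(\theta_1)<H_n(\theta_2)$, so the upper tail $1-H_n$ is smaller at $\theta_2$ than at $\theta_1$. \qed

\subsection{Proof of Proposition~\ref{prop:late}}

Put $u=\gamma/2$ and $v=1-u$. Suppose that $L_k^u(x)=L_k^v(x)=\theta$. Both thresholds at look $k$ equal $x$ and are finite, so both thresholds at each look $j<k$ lie in $(-e_j,e_j)$. The event $E_k(\theta,v)\setminus E_k(\theta,u)$ then contains only futility stops before look $k$, and has $P_\theta$-probability $1-\gamma$. Such stops form the complement of $V(k,0)$. By Lemma~\ref{lem:fold}, their probability is at most $q_k$. Hence $q_k\ge1-\gamma$.

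Conversely, suppose that $q_k\ge1-\gamma$. By~\eqref{eq:null}, $c_k(0,u)\ge0$. If it were positive, then $c_j(0,u)>w_j$ for every $j<k$, and
\[
u\le P_0(T<k,\ S_T\ge e_T)+F_k(0,c_k(0,u))<\tfrac12(1-q_k)\le u,
\]
a contradiction. Thus $L_k^u(0)=0$, and symmetry gives $L_k^v(0)=0$. \qed

\section{Proofs of the Extensions}
\label{app:extensions}

\subsection{Proof of Proposition~\ref{prop:mlr}}

The tails are continuous, so the smallest solutions exist, and
\[
M_k(\theta,x)=\min\{y\in[-\infty,\infty]:F_{k+1}(\theta,y)\le G_k(\theta,x)\}.
\]
This is nondecreasing in $x$. The weak inequality in Lemma~\ref{lem:np} uses only monotonicity of $\ell$, so~\eqref{eq:gain} still holds. For $\theta<\eta$ and $y=M_k(\eta,x)$, it gives $F_{k+1}(\theta,y)\le G_k(\theta,x)$. Hence $M_k(\theta,x)\le M_k(\eta,x)$.

A monotone likelihood ratio makes $X_1$ stochastically nondecreasing in $\theta$. Thus $c_1$, and by induction every $c_k$, is nondecreasing in $\theta$ and nonincreasing in $u$. The confidence set is therefore an intersection of two half-lines with the parameter interval. As in~\eqref{eq:step}, $P_\theta(X_{\tau_K}>c_{\tau_K}(\theta,u))=u$. The events for $u=\gamma/2$ and $u=1-\gamma/2$ are nested, which gives coverage $1-\gamma$. As before, $c_k$ involves no look after $k$. \qed

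\subsection{Proof of Proposition~\ref{prop:deployed}}

Let $SE_k$ be the standard error in $z_k$. For unshifted outcomes, the proof of \citet[Theorem~1]{ho2026} gives constants $0<t_1<\cdots<t_K$, in our scaling, such that
\[
\psi_k\xrightarrow{p}\sqrt{t_k},\qquad
\frac{r_N\mu}{SE_k}\xrightarrow{p}\sqrt{t_k},\qquad
(z_k)_{k\le K}\Rightarrow\bigl(W(t_k)/\sqrt{t_k}\bigr)_{k\le K}.
\]
Shifting the treatment outcomes changes neither the sample variances nor the control mean. It leaves $\psi_k$ unchanged and adds $\theta r_N\mu/SE_k$ to $z_k$. Hence $(\hat t_k,\hat S_k)_{k\le K}\Rightarrow(t_k,S_k)_{k\le K}$, where $S$ has drift $\theta$. In particular, the estimated times are positive and increasing with probability tending to one.

The Gaussian densities and the SPRT-z boundaries $w_k,e_k$ are continuous in the information times. So are $F_k$ and $G_k$, jointly with their other arguments. The compactness argument in Lemma~\ref{lem:match} then shows that each $c_k(\theta,u)$ is continuous in the information times, as a map into $[-\infty,\infty]$.

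The indicator of $\{S_{\tau_K}>c_{\tau_K}(\theta,u)\}$ is therefore continuous in $(t_k,S_k)_{k\le K}$, except where some $S_k$ equals $\pm w_k$, $\pm e_k$, or $c_k$. That set is null under the limiting law. The continuous-mapping theorem, Equation~\eqref{eq:dual}, and Theorem~\ref{thm:exist}(b) give the limit $u$. \qed

\end{document}
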